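\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\opt}{\mathrm{opt}}

\title{Data Attribution with Sublinear Retraining\\ for Non-Convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
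We ask how often a black-box learner must be retrained to estimate its influence matrix, whose $(i,j)$ entry is the effect of example $j$ on the loss of example $i$ under random subsampling. Without sparsity or smoothness, the best known guarantee for $n$ examples and root-mean-square row error $\epsilon$ is $O(n/\epsilon^2)$ retrainings. We improve on this for approximate empirical risk minimizers with any bounded loss and any model class. First, we prove that their influence matrices are nearly symmetric, which establishes a subsampled form of the mirrored influence hypothesis. Second, we give a non-adaptive estimator that uses $\widetilde O(1+\gamma^2n/\epsilon^4)$ retrainings, where $\gamma$ is the generalization gap, whenever the optimization error is below $\epsilon^2/\sqrt n$ by a polylogarithmic factor. For VC dimension $d$, this is $\widetilde O(d/\epsilon^4)$. Sublinear guarantees also hold for test points. Finally, we prove lower bounds against all adaptive estimators. The minimax number of retrainings is $\widetilde\Theta(\min\{\gamma^2n/\epsilon^4,\,n/\epsilon^2\})$ over an explicit range of parameters, and it is $\Omega(n)$ once the optimization error exceeds a constant multiple of $\epsilon^2/\sqrt n$.
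\end{abstract}

\section{Introduction}

Data attribution traces the behavior of a model back to its training examples. Fix a pool of $n$ examples with losses $\ell_1,\dots,\ell_n$, and a learner $\A$ that can be trained on any $S\subseteq[n]$. With $S$ uniformly random, the task is to estimate the $n\times n$ \emph{influence matrix}
\begin{equation}
\begin{gathered}
\Phi_{ij}=\E[\ell_i(\A(S))\mid j\notin S]-\E[\ell_i(\A(S))\mid j\in S],\\
\text{where}\quad \A(S)\approx\mathop{\rm argmin}_{h\in\mathcal H}\ g_S(h),\qquad g_S(h):=\sum_{k\in S}\ell_k(h)+R(h).
\end{gathered}\tag{P1}\label{P1}
\end{equation}
Its entries are subsampled influences in the sense of \cite{feldman}, with each example included independently. Row $i$ is both the linear datamodel \cite{ilyas,saunshi} and the vector of Banzhaf values \cite{wang} for the utility $-\ell_i$.

The standard estimator retrains on $m$ random subsets and replaces the expectations by averages. It needs $m=O(n/\epsilon^2)$ for $\ell_2$ error $\epsilon$ in a row \cite{feldman,wang}, which is more than one model per example. Influence functions avoid retraining, but their guarantees require smoothness and curvature \cite{koh,rubinstein}. Good generalization does not make the task trivial either. For a majority vote over balanced binary labels, the generalization gap is of order $n^{-1/2}$, yet every row of $\Phi$ is dense and has norm close to $\sqrt{2/\pi}$. To our knowledge, it has been open whether $o(n)$ retrainings can suffice for a general empirical risk minimizer. We show that they can, and that the required number is governed by how well the learner generalizes and how well it optimizes.

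\begin{table}[t]
\caption{Retrainings needed for root-mean-square row error $\epsilon$. Here $\gamma$ bounds the generalization gap and $\eta$ the optimization error, both defined in Eq.~(\ref{eq:gap}). The lower bounds hold against adaptive estimators, in the parameter ranges stated in Section~\ref{sec:lower}.}
\centering\small
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Learner} & \textbf{Retrainings}\\
\midrule
Sample reuse \cite{feldman,wang} & arbitrary & $O(n/\epsilon^2)$\\
Algorithm~\ref{alg} & $\eta\lesssim\epsilon^2/(\sqrt n\log^2n)$ & $\widetilde O(1+\gamma^2n/\epsilon^4)$\\
\midrule
Theorem~\ref{thm:lower}(a) & $\eta\gtrsim\log n/(n\min\{\gamma,\epsilon\})$ & $\widetilde\Omega(\min\{\gamma^2n/\epsilon^4,\ n/\epsilon^2\})$\\
Theorem~\ref{thm:lower}(b) & $\eta=0$ & $\widetilde\Omega(\min\{\gamma^2n/\epsilon^2,\ n\})$\\
Theorem~\ref{thm:threshold} & $\eta\gtrsim\epsilon^2/\sqrt n$ & $\Omega(n)$\\
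\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

We prove that the influence matrix of an approximate risk minimizer is nearly symmetric. For an exact minimizer, the asymmetry over all $n^2$ pairs is bounded, up to a logarithm and a negligible remainder, by the $n$ diagonal entries. We also bound the nuclear norm of $\Phi$ in terms of the generalization gap. Neither result uses convexity, differentiability or uniqueness of the minimizer.

From these two facts we derive the mirrored influence estimator (MIE), given in Algorithm~\ref{alg}. It uses the same random subsets and the same recorded losses as the standard estimator. Its mean squared row error is $\widetilde O(\gamma\sqrt{n/m}+\eta\sqrt n)$, compared with $n/m$. A variant handles test points that are never trained on.

We then prove matching lower bounds. Over an explicit range of $\eta$, the better of MIE and the standard estimator is optimal in $n$, $\gamma$ and $\epsilon$, up to logarithms, among all adaptive estimators. The tolerance $\epsilon^2/\sqrt n$ on the optimization error is also sharp up to logarithms. For exact minimizers, our bounds match in $n$ and $\gamma$ and differ by a factor $\epsilon^{-2}$.

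\subsection{Related Work}

\textbf{Attribution by Retraining.} Retraining-based values were developed in \cite{ghorbani,rjia,feldman,ilyas,wang}. Estimators of Shapley values and other semivalues that are valid for all games use a number of evaluations at least linear in $n$ \cite{musco,adalina}. Known savings rely on sparse rows \cite{lin} or on local models such as nearest neighbors \cite{local,knn}. Saunshi et al.~\cite{saunshi} identify datamodels with degree-one Fourier coefficients, a description we use throughout. They estimate the residual of the best datamodel at a cost independent of $n$, but not its coefficients.

\textbf{Symmetry of Influence.} The classical influence function is symmetric in its two examples because the Hessian is symmetric \cite{koh}. Ko et al.~\cite{ko} proposed the mirrored influence hypothesis: the effect of a training point on a test loss tracks the effect of the test point on that training loss. They checked it empirically and for two gradient-based approximations, and left a theory under general conditions to future work. Corollary~\ref{cor:mirror} proves it for subsampled influences of single examples.

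\textbf{Value-Function Perturbations.} Comparing an optimization problem with a slightly perturbed copy replaces implicit differentiation in direct loss minimization \cite{mcallester} and equilibrium propagation \cite{scellier}. Penalty methods for bilevel optimization \cite{kwon,tjia} express inner optimality through the optimal value and weigh the bias of a finite perturbation against the inner error. The proof of Theorem~\ref{thm:sym} uses the same trade-off. Those methods control the bias by strong convexity, whereas we control it by a perturbation that preserves the law of $S$.

\section{Preliminaries}

\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural, $n\ge3$, and $c,C$ denote positive absolute constants that may change between occurrences. The learner may be randomized. Its generalization gap and optimization error are
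\begin{equation}\label{eq:gap}
\gap:=\frac1n\tr\Phi,\qquad
\opt:=\frac4n\,\E\Big[g_S(\A(S))-\inf_{h\in\mathcal H}g_S(h)\Big].
\end{equation}
Thus $\gap$ is the average held-out loss minus the average training loss. The factor $4$ only simplifies later formulas.

\begin{assumption}\label{asm1}
The set $\mathcal H$ is arbitrary, each $\ell_i$ maps $\mathcal H$ to $[0,1]$, and $R:\mathcal H\to\R$ is bounded below and does not depend on $S$.
\end{assumption}

\begin{assumption}\label{asm2}
We have $\gap\le\gamma$ and $\opt\le\eta$, where $\gamma\ge1/n$ and $\eta\ge0$.
\end{assumption}

A \emph{retraining} submits a set $S$, runs $\A$ with fresh randomness, and returns the $n$ losses of the resulting model. An estimator has no other access to the instance, and it may choose its sets adaptively. We measure its accuracy by
\[
\mathrm{Err}(\widehat\Phi):=\frac1n\,\E\|\widehat\Phi-\Phi\|_F^2 .
\]
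Let $m^*(n,\gamma,\eta,\epsilon)$ be the least number of retrainings with which some estimator has $\mathrm{Err}\le\epsilon^2$ on every instance satisfying Assumptions~\ref{asm1} and~\ref{asm2}.

\subsection{Value-Function Reformulation of the Attribution Problem}

Encode $S$ by $\xi\in\{\pm1\}^n$, with $\xi_j=1$ if $j\in S$. Give each model the \emph{score vector} $y(h)=(1-2\ell_i(h))_{i\le n}\in[-1,1]^n$ and the cost $\psi(h)=4R(h)-\sum_iy_i(h)$. Up to a term free of $h$, $-4g_S(h)$ equals $\ip{\xi}{y(h)}-\psi(h)$. Training therefore solves the following problem at $x=\xi$:
\begin{equation}
F(x):=\sup_{h\in\mathcal H}\big\{\ip{x}{y(h)}-\psi(h)\big\},\qquad x\in\R^n.\tag{P2}\label{P2}
\end{equation}
The function $F$ is finite, convex and $1$-Lipschitz in $\ell_1$. Writing $h=\A(S)$, $y=y(h)$ and $\Sigma=\E[yy^\top]$, we have
\begin{equation}\label{eq:basic}
\Phi=\E[y\xi^\top],\qquad n\cdot\opt=\E[F(\xi)-\ip{\xi}{y}+\psi(h)],\qquad \Phi\Phi^\top\preceq\Sigma .
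\end{equation}
The last relation is Bessel's inequality applied to $\ip{v}{y}$ for each $v$. In particular, the rows of $\Phi$ have norm at most $1$, and $\|\Phi\|\le\sqrt n$.

Let $x$ be any bounded random vector defined jointly with $(\xi,h)$. Since $\ip{x}{y}-\psi(h)\le F(x)$, Eq.~(\ref{eq:basic}) gives
\begin{equation}\label{eq:key}
\E\ip{y}{x-\xi}\le n\eta+\E F(x)-\E F(\xi).
\end{equation}
This is the only consequence of optimality that we use.

\section{Mirrored Influence for Approximate Risk Minimizers}\label{sec:structure}

If $x$ is uniform on the cube, the last two terms of Eq.~(\ref{eq:key}) cancel. We would like $x$ to be a small rotation of $\xi$, because rotations test the antisymmetric part of $\Phi$. The cube admits no small rotations, so we use a Markov chain that preserves the uniform law and rotates on average. It is a discrete counterpart of a Gaussian diffusion with antisymmetric drift \cite{hwang}.

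\begin{theorem}\label{thm:sym}
Under Assumptions~\ref{asm1} and~\ref{asm2}, every principal submatrix $\Phi_{II}$ satisfies
\[
\|\Phi_{II}-\Phi_{II}^\top\|_F\le5\sqrt{\log n}\,\Big(\Big(\sum_{i\in I}\Phi_{ii}^2\Big)^{1/2}+2\sqrt{n\eta\|\Phi\|}\Big)+\frac4n .
\]
\end{theorem}

The hypothesis of \cite{ko} distinguishes held-out points from training points. For $i\ne j$, let $\Phi^{\rm out}_{ij}=\E[y_i\xi_j\mid i\notin S]$ and $\Phi^{\rm in}_{ij}=\E[y_i\xi_j\mid i\in S]$. Then $\Phi^{\rm out}_{ij}$ is the effect of $j$ on the held-out point $i$, and $\Phi^{\rm in}_{ji}$ is the effect of adding $i$ on the training point $j$.

\begin{corollary}\label{cor:mirror}
Under Assumptions~\ref{asm1} and~\ref{asm2},
\[
\frac1n\sum_{i\ne j}\big(\Phi^{\rm out}_{ij}-\Phi^{\rm in}_{ji}\big)^2\le C(\gamma+\eta\sqrt n)\log n .
\]
The same bound holds with $\Phi_{ji}$ in place of $\Phi^{\rm in}_{ji}$.
\end{corollary}

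A large rotation, scaled down by a logarithmic factor, shows that $\Phi$ is also approximately of low rank.

\begin{theorem}\label{thm:nuc}
Under Assumptions~\ref{asm1} and~\ref{asm2}, $\|\Phi\|_*\le n(\gamma+\eta)\sqrt{\pi\log n}+1$.
\end{theorem}

\section{A Sublinear Estimator of the Influence Matrix}\label{sec:alg}

\subsection{Mirrored Influence Estimator (MIE)}

The sample-reuse estimator $G=\frac1m\sum_ky^{(k)}\xi^{(k)\top}$ has $\mathrm{Err}(G)\le n/m$. Its noise is far from symmetric. In an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue, the variance of $G_{ab}$ is at most the $a$-th eigenvalue divided by $m$. We therefore keep the triangle $a\ge b$, which has the smaller variance bounds, and reflect it.

Given an index set $I$ and an ordered orthonormal basis of $\R^I$, define a linear map $\mathcal M$ on $\R^{I\times I}$ by its entries in that basis:
\begin{equation}\label{eq:mirror}
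\mathcal M(X)_{ab}=\mathcal M(X)_{ba}=X_{ab}\ \ \text{if } b\le\min\{a,m\},\qquad \mathcal M(X)_{ab}=0\ \ \text{if } a,b>m .
\end{equation}
A pilot batch supplies the basis. It also identifies the strongly memorized examples, for which Theorem~\ref{thm:sym} is weak, and these are left out of $I$. Finally we apply the map $\mathcal S_\tau$, which replaces each singular value $\sigma$ by $(\sigma-\tau)_+$.

\begin{algorithm}[t]
\caption{Mirrored Influence Estimator (MIE)}\label{alg}
\textbf{Input}: $m$. Set $L=\log(nm)$, $\theta=\sqrt{8nL/m}$ and $\tau=C_0L\theta$, with $C_0$ a large absolute constant.
\begin{algorithmic}[1]
\STATE Retrain on $2m$ independent uniform subsets and record $(\xi^{(k)},y^{(k)})$ for $k\le2m$.
\STATE $G'\leftarrow\frac1m\sum_{k\le m}y^{(k)}\xi^{(k)\top}$, \ $\widehat\Sigma\leftarrow\frac1m\sum_{k\le m}y^{(k)}y^{(k)\top}$, \ $G\leftarrow\frac1m\sum_{k>m}y^{(k)}\xi^{(k)\top}$.
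\STATE $I\leftarrow\{i:|G'_{ii}|\le2\theta\}$.
\STATE Define $\mathcal M$ by Eq.~(\ref{eq:mirror}) in an eigenbasis of $\widehat\Sigma_{II}$, ordered by decreasing eigenvalue.
\STATE Form $\widetilde\Phi$ from $G$ by replacing the block $G_{II}$ with $\mathcal M(G_{II})$.
\STATE Project each row of $\mathcal S_\tau(\widetilde\Phi)$ onto the unit ball and return the result $\widehat\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm1} and~\ref{asm2}, for every $m\ge1$, Algorithm~\ref{alg} satisfies
\[
\mathrm{Err}(\widehat\Phi)\le C\log^2(nm)\Big(\gamma\sqrt{\frac nm}+\eta\sqrt n\Big)+\frac C{n^2}.
\]
\end{theorem}

The algorithm runs in polynomial time and needs neither $\gamma$ nor $\eta$. For $n^{-1/2}\le\epsilon\le1$ and $\eta\le c\epsilon^2/(\sqrt n\log^2n)$, it reaches $\mathrm{Err}=O(\epsilon^2)$ with $\widetilde O(1+\gamma^2n/\epsilon^4)$ retrainings. Relative to sample reuse, the cost is multiplied by $\widetilde O(\gamma^2/\epsilon^2)$.

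\begin{remark}
We always have $\gap\le\frac1n\E\sup_h\ip{\xi}{y(h)}$, the Rademacher complexity of the scores. For the zero-one loss on a class of VC dimension $d\ge1$, this is at most $C\sqrt{d/n}$ \cite[Section 8.3]{vershynin}. Hence $\widetilde O(d/\epsilon^4)$ retrainings suffice, a number that depends on $n$ only through logarithms.
\end{remark}

\subsection{Extension to Test Points}

Let $z_0,z_1,\dots,z_n$ be i.i.d., where $z_0$ is a test point, and let $\ell_i(h)=\ell(h,z_i)$ with $\mathcal H$, $\ell$ and $R$ fixed. Suppose that the law of $\A(S)$ depends only on the multiset of examples in $S$. The target is the vector $\phi\in\R^n$ of influences on $z_0$ when $z_0$ is never trained on:
\[
\phi_j=\E[y_0\xi_j\mid 0\notin S,\ z_0,\dots,z_n].
\]

\begin{theorem}\label{thm:test}
Under Assumption~\ref{asm1}, suppose that the pool $z_0,\dots,z_n$ has $\E|\gap|\le\gamma$ and $\E[\opt]\le\eta$, with $\gamma\ge1/n$. Let $1\le r\le m\le n$.
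\begin{itemize}
\item[(a)] Run Algorithm~\ref{alg} on this pool in a uniformly random order, and let $\widehat\phi$ be the off-diagonal part of the row of $z_0$. Then
\[
\E\|\widehat\phi-\phi\|^2\le C\big(\gamma\sqrt{n/m}+\eta\sqrt n\big)\log^2n .
\]
\item[(b)] Retrain on $r+m$ independent uniform subsets of $\{z_1,\dots,z_n\}$. Let $P$ be the orthogonal projection onto the span of the first $r$ score vectors in $\R^n$, and let $\widehat\phi=\frac1m\sum_{k>r}y_0^{(k)}P\xi^{(k)}$. Then
\[
\E\|\widehat\phi-\phi\|^2\le C\big(\gamma\sqrt{n/r}+\eta\sqrt n\big)\log n+Cr/m .
\]
\end{itemize}
\end{theorem}

Part (a) keeps the rate of Theorem~\ref{thm:main} for a test point known in advance. In part (b) the models do not depend on $z_0$, so one batch serves every future test point. Its cost is $\widetilde O(\epsilon^{-2}+\gamma^2n/\epsilon^6)$, provided this is at most $n$. The projection acts as a randomized range finder \cite{halko}.

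\section{Lower Bounds on the Number of Retrainings}\label{sec:lower}

Write $\bar\gamma=\min\{\gamma,\epsilon\}$, so that $\bar\gamma^2n/\epsilon^4=\min\{\gamma^2n/\epsilon^4,\,n/\epsilon^2\}$.

\begin{theorem}\label{thm:lower}
Let $n\ge C$, $\epsilon\le c/\sqrt{\log n}$ and $\bar\gamma\ge C\sqrt{\log n/n}$.
\begin{itemize}
\item[(a)] If $\eta\ge240\log n/(\bar\gamma n)$, then $m^*\ge c\,\bar\gamma^2n/(\epsilon^4\log^2n)$.
\item[(b)] For every $\eta\ge0$, $m^*\ge c\,\bar\gamma^2n/(\epsilon^2\log n)$.
\end{itemize}
\end{theorem}

Combining part (a) with Theorem~\ref{thm:main} when $\gamma\le\epsilon$, and with sample reuse when $\gamma>\epsilon$, determines the minimax cost.

\begin{corollary}\label{cor:tight}
Under the conditions on $n,\gamma,\epsilon$ in Theorem~\ref{thm:lower}, if
\[
\frac{240\log n}{\bar\gamma n}\le\eta\le\frac{c\,\epsilon^2}{\sqrt n\log^2n},
\qquad\text{then}\qquad
m^*=\widetilde\Theta\Big(\min\Big\{\frac{\gamma^2n}{\epsilon^4},\ \frac n{\epsilon^2}\Big\}\Big).
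\]
\end{corollary}

For example, $\gamma=n^{-1/4}$, $\eta=n^{-2/3}$ and $\epsilon=n^{-1/20}$ give $m^*=\widetilde\Theta(n^{0.7})$, while the previous guarantee is $O(n^{1.1})$. The next theorem shows that the upper limit on $\eta$ cannot be raised by more than a polylogarithmic factor.

\begin{theorem}\label{thm:threshold}
Let $n\ge C$, $C/\sqrt n\le\epsilon\le1/30$, $\gamma\ge1/\sqrt n$ and $\eta\ge900\epsilon^2/\sqrt n$. Then $m^*\ge cn$, even when $|\mathcal H|=2$.
\end{theorem}

\begin{remark}
The instances in Theorem~\ref{thm:threshold} have influence matrices of rank one. Low rank and good generalization alone therefore do not permit sublinear retraining. The same instances show that the term involving $\eta$ in Theorem~\ref{thm:sym} is tight up to $\sqrt{\log n}$.
\end{remark}

\section{Conclusion and Discussion}

Approximate risk minimization forces the influence matrix to be nearly symmetric, and good generalization then makes it nearly low rank. Together these properties allow all influences to be estimated from far fewer models than examples. The resulting cost is minimax optimal, up to logarithms, in the range of Corollary~\ref{cor:tight}.

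Several limitations remain. For exact minimizers, the optimal exponent of $1/\epsilon$ lies between $2$ and $4$, and we do not determine it. We do not know whether the exponent $6$ in Theorem~\ref{thm:test}(b) is necessary. Our error criterion is absolute, so it is informative for rows of norm larger than $\epsilon$. Finally, we treat subsampling at rate $1/2$, and the attributed loss must be the loss used in training.

\appendix

\section{Preliminary Lemmas}

This section collects the standard tools that the proofs rely on.

\begin{lemma}[Hoeffding's inequality and maximal inequalities, Chapter 2 of \cite{blm}]\label{lem:hoeff}
For fixed $u$ and uniform $\xi$, $\Pr(|\ip u\xi|>t\|u\|)\le2e^{-t^2/2}$. If $u_1,\dots,u_N$ have norm at most $\rho$, then
\[
\E\max_k\ip{u_k}\xi\le\rho\sqrt{2\log N},\qquad \E\max_k\ip{u_k}\xi^2\le C\rho^2\log(2N).
\]
A uniform string in $\{\pm1\}^D$ agrees with a fixed string in at least $3D/4$ places with probability at most $e^{-D/8}$.
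\end{lemma}

\begin{lemma}[Theorem 1.6 in \cite{tropp}]\label{lem:bern}
Let $Z_k$ be independent centered matrices of a common size at most $n\times n$. Suppose that $\|Z_k\|\le B$, and that $\|\sum_k\E Z_kZ_k^\top\|$ and $\|\sum_k\E Z_k^\top Z_k\|$ are at most $v$. Then
\[
\Pr\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
\]
\end{lemma}

\begin{lemma}[From Theorem 4.4.5 in \cite{vershynin}]\label{lem:signs}
A matrix of independent uniform signs with at most $n$ rows and columns has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$.
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $\widehat\Sigma$ be the average of $yy^\top$ over $k$ independent copies of $y\in[-1,1]^n$, and let $L>0$. With probability at least $1-2ne^{-4L}$, we have $\Sigma\preceq2\widehat\Sigma+(40nL/k)\Id$.
\end{lemma}
\begin{proof}
Let $\lambda=40nL/k$ and $w=(\Sigma+\lambda\Id)^{-1/2}y$. Then $\|w\|^2\le B:=k/(40L)$ and $\E ww^\top\preceq\Id$. Apply Lemma~\ref{lem:bern} to the centered copies of $ww^\top$, with $v=kB$ and $t=k/2$. The exponent is $3k/(28B)\ge4L$. Outside the exceptional event, $\Sigma-\widehat\Sigma\preceq\frac12(\Sigma+\lambda\Id)$, which rearranges to the claim.
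\end{proof}

\begin{lemma}[A form of the oracle inequality in \cite{klt}]\label{lem:svt}
If $\|Z\|\le\tau$, then for every matrix $B$,
\[
\|\mathcal S_\tau(\Phi+Z+B)-\Phi\|_F^2\le8\tau\|\Phi\|_*+2\|B\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $M=\mathcal S_\tau(\Phi+Z)$. By Weyl's inequality, each singular value of $M$ is at most the corresponding one of $\Phi$, so $\|M-\Phi\|_*\le2\|\Phi\|_*$. Also $\|M-\Phi\|\le2\tau$. Hence $\|M-\Phi\|_F^2\le4\tau\|\Phi\|_*$. The map $\mathcal S_\tau$ is the proximal map of $\tau\|\cdot\|_*$, so adding $B$ moves its value by at most $\|B\|_F$.
\end{proof}

\section{Proof of Section~\ref{sec:structure}}

Each result follows from Eq.~(\ref{eq:key}) for a suitable $x$. Lemma~\ref{lem:chain} constructs the $x$ used for Theorem~\ref{thm:sym}, and Lemma~\ref{lem:inout} supplies the extra step for Corollary~\ref{cor:mirror}.

\subsection{Proof of Theorem~\ref{thm:sym}}

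\begin{lemma}\label{lem:chain}
Let $W$ be antisymmetric, with row norms $w_i$ and $w=\|W\|_F$. Put $\lambda=\sqrt{6\log n}$ and $A=W-\lambda\diag(w_1,\dots,w_n)$. For every $t>0$ there is a Markov kernel that maps the uniform vector $\xi$ to a uniform vector $x\in\{\pm1\}^n$ with
\[
\E\big\|\E[x\mid\xi]-e^{tA}\xi\big\|\le2twn^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $b=W\xi$ and $k_i=\max\{\lambda w_i,|b_i|\}$. Since $W_{ii}=0$, neither $b_i$ nor $k_i$ depends on $\xi_i$. Consider the continuous-time chain $\xi(s)$, started at $\xi$, that flips coordinate $i$ at rate $(k_i-\xi_ib_i)/2\ge0$, evaluated at the current state.

Any function on the cube can be written as $f=f_i+\xi_i\partial_if$, where $f_i$ and $\partial_if$ do not depend on $\xi_i$. A flip of coordinate $i$ changes $f$ by $-2\xi_i\partial_if$, so the generator is
\[
\mathcal Lf=\sum_i(b_i-k_i\xi_i)\,\partial_if .
\]
Under the uniform law, $\E[k_i\xi_i\partial_if]=0$ and $\E[b_i\partial_if]=\E[b_i\xi_if]$. Therefore $\E\mathcal Lf=\E[f\,\xi^\top W\xi]=0$ for every $f$. The uniform law is thus stationary, and $x=\xi(t)$ is uniform.

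Applying $\mathcal L$ to the coordinate functions gives $\mathcal L\xi=A\xi+\delta(\xi)$, where $|\delta_i|=(|b_i|-\lambda w_i)_+$. By Lemma~\ref{lem:hoeff},
\[
\E\delta_i^2\le w_i^2\int_0^\infty4u\,e^{-(\lambda+u)^2/2}\,du\le4w_i^2e^{-\lambda^2/2}=4w_i^2n^{-3},
\]
so $\E\|\delta(\xi)\|\le2wn^{-3/2}$. The forward equation and variation of constants yield
\[
\E[\xi(t)\mid\xi]=e^{tA}\xi+\int_0^te^{(t-s)A}\,\E[\delta(\xi(s))\mid\xi]\,ds .
\]
Since $A+A^\top\preceq0$, we have $\|e^{sA}\|\le1$ for $s\ge0$. Stationarity now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $W$ equal $(\Phi-\Phi^\top)/2$ on $I\times I$ and zero elsewhere, and let $D^2=\sum_{i\in I}\Phi_{ii}^2$. We may assume that $w=\|W\|_F>0$. Draw $x$ from Lemma~\ref{lem:chain}, independently of $h$ given $\xi$. Then $\E F(x)=\E F(\xi)$. Since $\|y\|\le\sqrt n$ and $\E\ip y{M\xi}=\ip\Phi M$ for every matrix $M$, Eq.~(\ref{eq:key}) gives
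\[
\ip\Phi{e^{tA}-\Id}\le n\eta+2tw/n .
\]
The remainder $e^{tA}-\Id-tA=\int_0^t(t-s)Ae^{sA}A\,ds$ has nuclear norm at most
\[
\tfrac12t^2\|A\|_F^2=\tfrac12t^2(1+\lambda^2)w^2\le t^2\lambda^2w^2 .
\]
Moreover, $\ip\Phi A=w^2-\lambda\sum_{i\in I}w_i\Phi_{ii}\ge w^2-\lambda wD$. Combining these bounds and dividing by $t$, we obtain
\[
w^2\le\lambda wD+\frac{2w}n+\frac{n\eta}t+t\lambda^2w^2\|\Phi\| .
\]
Taking the infimum over $t>0$ gives $w\le\lambda D+2\lambda\sqrt{n\eta\|\Phi\|}+2/n$. The theorem follows because $\|\Phi_{II}-\Phi_{II}^\top\|_F=2w$ and $2\sqrt6\le5$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mirror}}

\begin{lemma}\label{lem:inout}
Let $\Delta_{ij}=\E[y_i\xi_i\xi_j]$ for $i\ne j$. Under Assumptions~\ref{asm1} and~\ref{asm2},
\[
\sum_i|\Phi_{ii}|\le n(\gamma+\eta),\qquad \sum_{i\ne j}\Delta_{ij}^2\le2n\gamma+4n\eta .
\]
\end{lemma}
\begin{proof}
Fix $T\subseteq[n]$, and let $\mu_i=\E[y_i\xi_i\mid(\xi_j)_{j\notin T}]$ for $i\in T$. Obtain $x$ from $\xi$ by flipping each $i\in T$ with $\mu_i<0$. The flipped set depends only on coordinates outside $T$, so $x$ is uniform. Eq.~(\ref{eq:key}) gives $2\sum_{i\in T}\E(-\mu_i)_+\le n\eta$, and hence
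\[
\sum_{i\in T}\E|\mu_i|\le\sum_{i\in T}\Phi_{ii}+n\eta .
\]
The choice $T=[n]$ proves the first claim. For general $T$, Bessel's inequality and $|\mu_i|\le1$ give $\sum_{j\notin T}\Delta_{ij}^2\le\E\mu_i^2\le\E|\mu_i|$. Summing over $i\in T$ and averaging over a uniform $T$ gives $\frac14\sum_{i\ne j}\Delta_{ij}^2\le\frac12n\gamma+n\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mirror}]
We have $\sum_i\Phi_{ii}^2\le n(\gamma+\eta)$, $\|\Phi\|\le\sqrt n$ and $\gamma\ge1/n$. Theorem~\ref{thm:sym} with $I=[n]$ therefore gives $\|\Phi-\Phi^\top\|_F^2\le Cn(\gamma+\eta\sqrt n)\log n$. Both claims now follow from Lemma~\ref{lem:inout} and the identities $\Phi^{\rm out}_{ij}=\Phi_{ij}-\Delta_{ij}$ and $\Phi^{\rm in}_{ij}=\Phi_{ij}+\Delta_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nuc}}

\begin{proof}
We use the classical comparison of Gaussian and Rademacher averages \cite[Chapter 4]{lt}. Choose an orthogonal matrix $O$ with $\ip\Phi O=\|\Phi\|_*$. Let $a=(\pi\log n)^{-1/2}$, $\lambda=\sqrt{2\log n}$ and $\zeta\sim N(0,\Id)$. Since $\E[\zeta\mid\sign\zeta]=\sqrt{2/\pi}\,\sign\zeta$, Jensen's inequality and rotation invariance give
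\[
\E F(aO\xi)\le\E F\big(a\sqrt{\pi/2}\,O\zeta\big)=\E F(\zeta/\lambda).
\]
Let $\bar\zeta$ be $\zeta/\lambda$ with each coordinate clipped to $[-1,1]$. Then
\[
\E\|\zeta/\lambda-\bar\zeta\|_1\le\frac n\lambda\sqrt{2/\pi}\,e^{-\lambda^2/2}=a .
\]
Rounding the coordinates of $\bar\zeta$ to signs, independently and without bias, produces a uniform vector. By Jensen's inequality again, $\E F(\bar\zeta)\le\E F(\xi)$. Since $F$ is $1$-Lipschitz in $\ell_1$, we get $\E F(aO\xi)\le\E F(\xi)+a$. Eq.~(\ref{eq:key}) with $x=aO\xi$ now gives $a\|\Phi\|_*-\tr\Phi\le n\eta+a$, which is the claim.
\end{proof}

\section{Proof of Section~\ref{sec:alg}}

Lemma~\ref{lem:noise} bounds the mirrored noise in operator norm. The proof of Theorem~\ref{thm:main} then splits the error into the two parts required by Lemma~\ref{lem:svt}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:noise}
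Fix a pilot batch for which $\Sigma\preceq2\widehat\Sigma+5\theta^2\Id$. With probability at least $1-Cn^{-3}$ over the second batch, $\|\mathcal M(G_{II}-\Phi_{II})\|\le CL\theta$.
\end{lemma}
\begin{proof}
Let $u_1,u_2,\dots$ be the chosen basis, viewed in $\R^n$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma_{II}$. They sum to at most $n$. For one sample, put $Y_a=\ip{u_a}y$, $X_b=\ip{u_b}\xi$ and
\[
T_{ab}=Y_aX_b\,\mathbf 1\{b\le\min\{a,m\}\}.
\]
Let $N$ be the average of $T-\E T$ over the second batch. In this basis, $\mathcal M(G_{II}-\Phi_{II})=N+N^\top-\diag(N)$, which has norm at most $3\|N\|$.

Let $T^\circ=T\,\mathbf 1\{\max_{b\le m}X_b^2\le12L\}$. By Lemma~\ref{lem:hoeff}, the indicator vanishes with probability at most $2m(nm)^{-6}$. Hence $T=T^\circ$ for all $m$ samples, except with probability $2n^{-6}$. Since $\|T\|\le n$, we also have $\|\E T-\E T^\circ\|\le2(nm)^{-5}\le\theta$.

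We have $\|T^\circ\|\le\|T^\circ\|_F\le\sqrt{12nmL}$. For a unit vector $v$, Lemma~\ref{lem:hoeff} gives
\[
\E\|T^\circ v\|^2\le n\,\E\max_a\Big(\sum_{b\le\min\{a,m\}}v_bX_b\Big)^2\le CnL .
\]
In the other direction, the vector $\sum_{a\ge b}v_au_a$ has norm at most $1$, and its quadratic form under $\widehat\Sigma$ is at most $s_b$. The hypothesis on the pilot batch gives
\[
\E\|T^{\circ\top}v\|^2\le12L\sum_{b\le m}\E\Big(\sum_{a\ge b}v_aY_a\Big)^2\le12L\sum_{b\le m}(2s_b+5\theta^2)\le12L(2n+40nL).
\]
Centering does not increase these second moments. Apply Lemma~\ref{lem:bern} to the copies of $T^\circ-\E T^\circ$, with $B=2\sqrt{12nmL}$ and variance parameter $CmnL^2$. Their sum has norm at most $CL^{3/2}\sqrt{nm}$, except with probability $2ne^{-4L}$. Dividing by $m$ shows that $\|N\|\le CL\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cov}, Lemma~\ref{lem:noise} and Hoeffding's inequality, the following hold together with probability at least $1-Cn^{-2}$:
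\begin{itemize}
\item $\Sigma\preceq2\widehat\Sigma+5\theta^2\Id$;
\item $\|\mathcal M(G_{II}-\Phi_{II})\|\le CL\theta$;
\item every entry of $G-\Phi$ and $G'-\Phi$ has absolute value at most $\sqrt{8L/m}=\theta/\sqrt n$.
\end{itemize}
We work on this event. Then $|\Phi_{ii}|\le3\theta$ for $i\in I$, and $|\Phi_{ii}|>\theta$ for $i\notin I$. Since $\sum_i|\Phi_{ii}|\le\|\Phi\|_*$,
\begin{equation}\label{eq:heavy}
n-|I|\le\|\Phi\|_*/\theta,\qquad\sum_{i\in I}\Phi_{ii}^2\le3\theta\|\Phi\|_* .
\end{equation}

Let $\Pi$ be the projection of $\R^I$ onto the span of the basis vectors with index above $m$. The matrix $\widehat\Sigma_{II}$ has rank at most $m$, so it vanishes on this span. Eq.~(\ref{eq:basic}) then gives $\|\Pi\Phi_{II}\Pi\|^2\le\|\Pi\Sigma_{II}\Pi\|\le5\theta^2$. Define
\[
Z=\mathcal M(G_{II}-\Phi_{II})-\Pi\Phi_{II}\Pi
\]
on $I\times I$, and $Z=0$ elsewhere. For $C_0$ large enough, $\|Z\|\le\tau$.

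Let $B=\widetilde\Phi-\Phi-Z$. Outside $I\times I$, it has at most $2n(n-|I|)$ entries, each of size at most $\theta/\sqrt n$. On $I\times I$, it equals $\mathcal M(\Phi_{II})-\Phi_{II}+\Pi\Phi_{II}\Pi$. In the chosen basis, each entry of this block is either zero or the corresponding entry of $\Phi_{II}^\top-\Phi_{II}$. By Eq.~(\ref{eq:heavy}) and Theorem~\ref{thm:sym},
\[
\|B\|_F^2\le2\theta\|\Phi\|_*+\|\Phi_{II}-\Phi_{II}^\top\|_F^2\le CL\big(\theta\|\Phi\|_*+n^{3/2}\eta\big)+Cn^{-2}.
\]

Now apply Lemma~\ref{lem:svt}. The final projection cannot increase the error, because the rows of $\Phi$ lie in the unit ball. It also bounds the squared error by $4n$ off our event. Therefore
\[
\E\|\widehat\Phi-\Phi\|_F^2\le CL\big(\theta\|\Phi\|_*+n^{3/2}\eta\big)+C/n .
\]
Theorem~\ref{thm:nuc} and $\gamma\ge1/n$ give $\|\Phi\|_*\le Cn(\gamma+\eta)\sqrt L$. Substituting the value of $\theta$ and dividing by $n$ completes the proof.
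\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}
Let $\Psi$ be the influence matrix of the pool $z_0,\dots,z_n$, and let $\Phi$ be that of $z_1,\dots,z_n$. We apply the earlier results to $\Psi$, conditionally on the pool, with parameters $|\gap|+1/n$ and $\opt$. The bounds we use are affine in these parameters, so we can then average over the pool. By exchangeability, the expected contribution of index $0$ to a sum over indices is a $1/(n+1)$ share of the expected total.

\emph{Part (a).} We have $\phi_j=\Psi_{0j}-\Delta_{0j}$. The claim follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:inout} and $m\le n$.

\emph{Part (b).} Given the pool and $P$, the estimator has mean $P\phi$ and total variance at most $\E\|P\xi\|^2/m\le r/m$. It remains to bound $\E\|Q\phi\|^2$, where $Q=\Id-P$.

Let $\lambda=40n\log n/r\ge2$, and let $\Psi'$ be $\Psi$ without row and column $0$. Lemma~\ref{lem:cov} with $L=\log n$, together with Eq.~(\ref{eq:basic}), gives $\|Q\Phi\|^2\le\lambda$ except with probability $2n^{-3}$. For a fixed pool, $\Psi'_{ij}-\Phi_{ij}=\E[y_i\xi_j\xi_0]$, and Bessel's inequality gives
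\[
\sum_k\sum_i\sum_{j\ne k}\big(\E[y_i\xi_j\xi_k]\big)^2\le2(n+1).
\]
By exchangeability, $\E\|\Psi'-\Phi\|_F^2\le2$. Markov's inequality shows that
\begin{equation}\label{eq:QPsi}
\|Q\Psi'\|\le2\sqrt\lambda
\end{equation}
except with probability $2/\lambda+2n^{-3}\le Cr/m$. Since $\|\phi\|\le1$, the exceptional event contributes at most $Cr/m$.

Next we express column $0$ of $\Psi$ through the other columns, using ridge leverage scores \cite{alaoui}. Let $c_0,\dots,c_n$ be the columns, and let $t_k=c_k^\top(\Psi\Psi^\top+\lambda\Id)^{-1}c_k$. Summing over the singular values $\sigma$ of $\Psi$,
\[
\sum_kt_k=\sum_\sigma\frac{\sigma^2}{\sigma^2+\lambda}\le\frac{\|\Psi\|_*}{2\sqrt\lambda}.
\]
Hence Theorem~\ref{thm:nuc} gives $\E[\lambda t_0]\le C(\gamma+\eta)\sqrt{n/r}\,\log n$. By the Sherman--Morrison formula,
\[
\min_{a\in\R^n}\Big\{\Big\|c_0-\sum_{j\ge1}a_jc_j\Big\|^2+\lambda\|a\|^2\Big\}
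=\lambda c_0^\top\Big(\sum_{j\ge1}c_jc_j^\top+\lambda\Id\Big)^{-1}c_0=\frac{\lambda t_0}{1-t_0}.
\]
Let $a$ be the minimizer, and let $c_0'$ be $c_0$ without coordinate $0$. If $t_0\le1/2$ and Eq.~(\ref{eq:QPsi}) holds, then
\[
\|Qc_0'\|^2\le\big(\|c_0'-\Psi'a\|+2\sqrt\lambda\|a\|\big)^2\le10\lambda t_0 .
\]
If $t_0>1/2$, then $\|Q\phi\|^2\le1\le\lambda t_0$. So whenever Eq.~(\ref{eq:QPsi}) holds,
\[
\|Q\phi\|^2\le2\|\phi-c_0'\|^2+20\lambda t_0 .
\]
Finally, Corollary~\ref{cor:mirror} gives $\E\|\phi-c_0'\|^2\le C(\gamma+\eta\sqrt n)\log n$. Adding the terms proves the claim.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}

By (\ref{P2}), an instance may be specified through score vectors in $[-1,1]^n$ and costs $\psi$. We hide random signs in the influence matrix, show that an accurate estimator recovers most of them, and bound the probability that it can do so. By Markov's inequality, $\mathrm{Err}\le\epsilon^2$ implies
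\begin{equation}\label{eq:markov}
\Pr\big(\|\widehat\Phi-\Phi\|_F\le2\epsilon\sqrt n\big)\ge3/4 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $s=20\epsilon$, and let $r$ be the largest perfect square not exceeding $\bar\gamma^2n/(4s^2)$. The hypotheses give $1\le r\le n/1600$ and $r\ge\bar\gamma^2n/(16s^2)$. Let $b=\lfloor n/(2r)\rfloor\ge n/(4r)$.

Define an integer matrix $U$ with $n$ rows and $r$ columns. Its first $rb$ rows form $r$ blocks of size $b$, and the rows of block $a$ equal $\sqrt r\,e_a^\top$. Its remaining rows form a matrix $X$ of independent uniform signs, which has $D\ge nr/2$ entries. Set $\beta=s/\sqrt{nr}$ and $A=\beta UU^\top$. All rows of $U$ have norm $\sqrt r$, so
\[
\tr A=s\sqrt{nr}\le\bar\gamma n/2 .
\]
If $i$ is a row of $X$ and $j$ lies in block $a$, then $A_{ij}=sX_{ia}/\sqrt n$.

\begin{lemma}\label{lem:decode}
Given a matrix $\widehat A$, let $\widehat X_{ia}$ be the sign of the sum of $\widehat A_{ij}$ over $j$ in block $a$. If $\|\widehat A-A\|_F\le3\epsilon\sqrt n$, then $\widehat X$ and $X$ agree in at least $3D/4$ entries. We call such agreement a \emph{success}.
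\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, each wrong sign contributes at least $bs^2/n\ge s^2/(4r)$ to $\|\widehat A-A\|_F^2$. The number of wrong signs is thus at most $36\epsilon^2nr/s^2\le nr/8\le D/4$.
\end{proof}

\begin{lemma}\label{lem:signal}
There is a number $\kappa\le\min\{1/2,\,C\epsilon\sqrt{\log n}\}$ and, for each $X$, a finite model class with a deterministic exact learner whose score $f_X(\xi)$ always lies in $\beta\mathbb Z^n\cap[-\kappa,\kappa]^n$. With probability at least $1-2e^{-n}$ over $X$,
\[
\big\|\E_\xi[f_X(\xi)\xi^\top]-A\big\|_F^2\le2n^{-5},
\]
and in that case the learner has $\gap\le3\bar\gamma/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:signs}, there is an absolute constant $C_1$ such that $\|U\|\le C_1\sqrt n$ with the stated probability. Let $\kappa=4C_1s\sqrt{\log n}$, which is at most $1/2$ by the hypothesis on $\epsilon$. The models are the vectors $v\in\mathbb Z^r$ with $\|\beta Uv\|_\infty\le\kappa$. This set is finite and contains $0$. Model $v$ has score $\beta Uv$ and cost $\beta\|v\|^2/2$, and the learner maximizes exactly with a fixed rule for ties.

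Over $\R^r$, the objective $\beta\ip{U^\top\xi}v-\beta\|v\|^2/2$ has the unique maximizer $U^\top\xi$, which is an integer vector. Hence $f_X(\xi)=A\xi$ whenever $\|A\xi\|_\infty\le\kappa$.

Suppose that $\|U\|\le C_1\sqrt n$. The rows of $A$ then have norm at most $C_1s\le1/8$, so Lemma~\ref{lem:hoeff} gives $\Pr(\|A\xi\|_\infty>\kappa)\le2n^{-7}$. Also, $\|f_X(\xi)-A\xi\|\le n$ for every $\xi$. Bessel's inequality bounds the squared Frobenius error by $\E\|f_X(\xi)-A\xi\|^2\le2n^{-5}$. The bound on the gap follows from $\tr A\le\bar\gamma n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Run an estimator with $\mathrm{Err}\le\epsilon^2$ on the instance of Lemma~\ref{lem:signal}, and decode $\widehat A=\widehat\Phi$. By Eq.~(\ref{eq:markov}) and Lemma~\ref{lem:decode}, success has probability at least $1/2$.

Since $1/\beta\le n^{3/2}$, a retraining has at most $n^{2n}$ possible answers. For fixed coins of the estimator, $\widehat X$ therefore takes at most $n^{2nm}$ values. Lemma~\ref{lem:hoeff} and a union bound give $1/2\le n^{2nm}e^{-nr/16}$. Thus $m\ge cr/\log n\ge c\bar\gamma^2n/(\epsilon^2\log n)$.
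\end{proof}

For part (a), we enlarge the class so that a nearly optimal learner can add fresh noise to every answer.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{The instance.} Let $\nu=1/(4\sqrt{\log n})$, and let $\varphi$ be the density of $N(0,\nu^2\Id)$ on $\R^n$. This law gives the cube $[-1/2,1/2]^n$ probability at least $1-2/n$. Let $\mathcal Q$ be the law conditioned on that cube; its density is at most $2\varphi$.

For independent $w_k\sim\mathcal Q$, define $\omega(N)=\E\max_{k\le N}\ip{w_k}\xi$. Then $\omega(1)=0$, and Lemma~\ref{lem:hoeff} gives $\omega(N)\le\sqrt{n\log N/2}$. This bound also holds conditionally on the vectors $w_k$. Let $K=n^6$ and $M=\lfloor\bar\gamma^2n/(8\log K)\rfloor\ge1$, so that $\omega(K^M)\le\bar\gamma n/4$. By the pigeonhole principle, some $N=K^j$ with $0\le j<M$ satisfies
\begin{equation}\label{eq:pigeon}
\omega(KN)-\omega(N)\le\frac{\bar\gamma n}{4M}\le\frac{24\log n}{\bar\gamma},\qquad\log N\le\frac{\bar\gamma^2n}8 .
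\end{equation}

Independently of $X$, draw $w_{q,k}\sim\mathcal Q$ for $q\in[K]$ and $k\in[N]$, all independent. The models are the triples $(v,q,k)$, with $v$ as in Lemma~\ref{lem:signal}. Such a model has score $\beta Uv+w_{q,k}\in[-1,1]^n$ and cost $\beta\|v\|^2/2$. The learner draws a uniform group $q$ and maximizes exactly over $(v,k)$. The objective separates, so the output score is
\[
f_X(\xi)+w_{q,k_q(\xi)},\qquad k_q(\xi)=\mathop{\rm argmax}_{k\le N}\ip{w_{q,k}}\xi ,
\]
with ties broken by the smallest index.

\emph{An accurate estimator succeeds.} The added vectors contribute at most $\sqrt{n\log N/2}\le\bar\gamma n/4$ to $\tr\Phi$. Hence $\gap\le\gamma$ on the event of Lemma~\ref{lem:signal}. The mean of $n\cdot\opt$ over the random instance is $\omega(KN)-\omega(N)$. By Eq.~(\ref{eq:pigeon}) and Markov's inequality, $\opt\le\eta$ with probability at least $0.9$.

The added vectors contribute $\frac1K\sum_qB_q$ to $\Phi$, where $B_q=\E_\xi[w_{q,k_q(\xi)}\xi^\top]$. These matrices are i.i.d., and $\|B_q\|_F^2\le n/4$ by Bessel's inequality. With probability at least $0.9$, their average is within squared Frobenius distance $3n^{-5}$ of the deterministic matrix $\bar B=\E B_1$.

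Thus, with probability at least $3/4$, the instance satisfies Assumption~\ref{asm2} and $\|\Phi-\bar B-A\|_F\le\epsilon\sqrt n$. By Eq.~(\ref{eq:markov}) and Lemma~\ref{lem:decode}, decoding $\widehat A=\widehat\Phi-\bar B$ succeeds with probability at least $9/16$.

\emph{Success requires many retrainings.} We may assume that $m\le n^2$, since the claimed bound is smaller than $n^2$. The groups $q_1,\dots,q_m$ drawn by the learner are distinct except with probability $n^{-2}$. These groups and the estimator's coins are independent of the instance. We can therefore fix the coins and distinct groups so that success has probability at least $1/2$.

The $t$-th query $\xi_t$ is now a function of the earlier answers. The vectors of group $q_t$ are independent of those answers and of $X$. The selected vector is one of $N$ draws from $\mathcal Q$. Given $X$ and the past, the answer $o_t$ thus has density at most $2N\varphi(o_t-f_X(\xi_t))$.

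Extend the estimator arbitrarily to answers outside $[-1,1]^n$. Let $\E_0$ refer to the law under which the $o_t$ are i.i.d.\ with density $\varphi$ and independent of $X$, and put
\[
\Lambda=\prod_{t\le m}\frac{\varphi(o_t-f_X(\xi_t))}{\varphi(o_t)} .
\]
Given $X$ and the past, the $t$-th factor has second moment $\exp(\|f_X(\xi_t)\|^2/\nu^2)\le\exp(n\kappa^2/\nu^2)$. Hence $\E_0\Lambda^2\le\exp(mn\kappa^2/\nu^2)$. Under this law $\widehat X$ is independent of $X$, so success has probability at most $e^{-nr/16}$. The Cauchy--Schwarz inequality gives
\[
\frac12\le(2N)^m\,\E_0[\Lambda\mathbf 1_{\rm success}]\le\exp\Big(m\log(2N)+\frac{mn\kappa^2}{2\nu^2}-\frac{nr}{32}\Big).
\]
Here $\log(2N)\le\epsilon^2n$ and $\kappa^2/\nu^2\le C\epsilon^2\log^2n$. We conclude that
\[
m\ge\frac{cr}{\epsilon^2\log^2n}\ge\frac{c\,\bar\gamma^2n}{\epsilon^4\log^2n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

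\begin{proof}
Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $t=30\epsilon\le1$. Let $u$ be the indicator vector of the first $n_1$ coordinates. The two models have scores $\pm u$ and cost zero. Draw independent uniform signs $(X_j)_{j>n_1}$, and put
\[
a=\ip u\xi,\qquad b=\sum_{j>n_1}X_j\xi_j .
\]
The learner returns $\sign(a)u$ if $|a|>t\sqrt{n_1}$. Otherwise it returns $\sign(b)u$, using a fair coin when $b=0$.

Let $p=\Pr(|a|\le t\sqrt{n_1})$. A standard Gaussian lies in $[-t,t]$ with probability between $0.68t$ and $0.8t$. Since $t\ge C/\sqrt n$, the Berry--Esseen theorem gives $t/2\le p\le t$. The variables $a$ and $b$ are independent, so
\[
n\cdot\gap\le\E|a|\le\sqrt n,\qquad n\cdot\opt=\E\big[|a|\,\mathbf 1\{|a|\le t\sqrt{n_1}\}\big]\le t^2\sqrt n .
\]
Assumption~\ref{asm2} therefore holds for every $X$.

For $i\le n_1<j$, we have $\Phi_{ij}=pX_j\E|b|/n_2$. H\"older's inequality and $\E b^4\le3n_2^2$ give $\E|b|\ge\sqrt{n_2/3}$. Estimate $X_j$ by the sign of $\sum_{i\le n_1}\widehat\Phi_{ij}$. Each wrong sign contributes at least $n_1t^2/(12n_2)\ge t^2/24$ to $\|\widehat\Phi-\Phi\|_F^2$. By Eq.~(\ref{eq:markov}), with probability at least $3/4$ there are at most $96\epsilon^2n/t^2\le n_2/4$ wrong signs.

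Each retraining has only two possible answers. For fixed coins of the estimator, the decoded string takes at most $2^m$ values. Lemma~\ref{lem:hoeff} and a union bound give $3/4\le2^me^{-n/16}$, and hence $m\ge cn$.
\end{proof}

\end{document}
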